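# Transport Ambiguity Sets on the Data Space Cannot Exploit Sparsity in Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical lasso is a distributionally robust estimator for a Wasserstein ball of laws on symmetric matrices. Many of these laws charge indefinite matrices, and so describe no possible data. We ask whether such laws are needed for statistical accuracy, and prove that they are. Take any transport cost on $\mathbb R^d$ or on the positive semidefinite cone, and choose the radius by any rule, even one that knows the truth. On Gaussian models whose graph is a perfect matching, the resulting estimator has Stein loss of order at least $\min\{d,d^2/n\}$, for all sample sizes $n$ up to a constant times $d^2$. This order is sharp, and for $n\ge4d$ it is attained without regularization. The graphical lasso achieves $d\log d/n$ on the same models. Admitting indefinite matrices therefore lowers the sample complexity from $d$ to $\log d$.

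## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a centered Gaussian vector in $\mathbb R^d$ with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. The sample covariance $A_n=\frac1n\sum_iX_iX_i^\top$ is accurate only when $n\gg d$. When $\Omega$ has few nonzero entries per row, $\ell_1$-regularized estimators can succeed with $n\gg\log d$ (Rothman et al., 2008). We study whether robustness to perturbations of the data can produce the same gain.

**Distributionally Robust Optimization**: A distributionally robust optimization (DRO) estimator minimizes the largest expected loss over an ambiguity set, usually an optimal transport ball around the empirical measure. In regression, a suitable cost on the data space yields the square-root lasso (Blanchet, Kang and Murthy, 2019), so there DRO does exploit sparsity.

For precision matrices, the squared Euclidean cost yields a dense shrinkage estimator (Nguyen, Kuhn and Mohajerin Esfahani, 2022; Blanchet and Si, 2019). Xie (2026) considers $\ell_\infty$ perturbations of the observations and proves sparse high-dimensional rates, but for a surrogate that bounds the worst-case loss by a weighted $\ell_1$ penalty.

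**The Graphical Lasso**: Cisneros-Velarde, Oh and Petersen (2019) transport the matrices $X_iX_i^\top$ in the space of all symmetric matrices, with the entrywise maximum norm as cost. Their DRO estimator is exactly the graphical lasso. They choose the radius so that the ball contains a law with mean $\Sigma$ with prescribed probability.

The reason they give for passing to matrices is algebraic: norm costs on vectors do not lead to the desired closed form. But the passage also lets the adversary use matrices that are not second moments of anything. This suggests a statistical question. *Can some transport cost that uses only possible data match the accuracy of the graphical lasso, perhaps through a quite different estimator?*

**Contributions**: The answer is no.

- We prove a lower bound of order $\min\{d,d^2/n\}$ for every cost and every rule for the radius, on well-conditioned models of degree one. It holds even if the adversary may use all positive semidefinite matrices, and it is sharp.
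- We show that the graphical lasso, at the radius proposed by Cisneros-Velarde et al., has loss $O(d\log d/n)$ on these models.
- We deduce that for $\log d\ll n\ll d^2/\log d$, their ball typically contains no data distribution with covariance $\Sigma$.

The works above analyze particular costs, and we know of no earlier lower bound for this problem that is uniform over costs. Celentano and Montanari (2022) prove barriers for whole classes of convex penalties in regression, by different methods. We use the duality of Blanchet and Murthy (2019). We also use orthogonal expansions of the kind developed for hidden permutations by Bai and Hsing (2005), Han and Niles-Weed (2024) and Jiao, Wu and Xu (2025). One variance estimate is of the type found in statistical query lower bounds (Feldman et al., 2017).

Section 2 states the lower bound, and Section 3 compares it with the graphical lasso. Section 4 explains the argument and Section 5 concludes. The proofs are in the appendices.

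## 2 A Lower Bound for Every Transport Cost

We write $\mathbb S_d\supset\mathbb S_d^+\supset\mathbb S_d^{++}$ for the symmetric, positive semidefinite and positive definite matrices. We put $\langle A,K\rangle=\operatorname{tr}(AK)$, and $|K|$ is the determinant. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

Let $\mathcal Y$ be either $\mathbb R^d$, with $W(y)=yy^\top$, or $\mathbb S_d^+$, with $W(y)=y$. An observation $x$ is identified with the point $x$ or $xx^\top$ of $\mathcal Y$, and $\mathbb P_n$ is the empirical measure. A *cost* is any Borel function $c:\mathcal Y^2\to[0,\infty]$ that vanishes on the diagonal. Let $\mathcal D_c$ be the associated optimal transport cost, and set
$$h_\delta(K)=\sup\big\{E_P\langle K,W\rangle:\ \mathcal D_c(P,\mathbb P_n)\le\delta\big\}.$$
A *positive DRO estimator* is a random matrix
$$\hat K\in\arg\min_{K\in\mathbb S_d^{++}}\{h_\delta(K)-\log|K|\},\qquad h_\delta(\hat K)<\infty. \tag{1}$$
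The cost may depend on $n$, $d$ and the model class, but not on the sample. The radius $\delta\in(0,\infty)$ is an arbitrary random variable, which may depend on the sample and on $\Omega$. Cross-validation, the bootstrap and oracle tuning are all allowed.

Let $d$ be even. Let $\mathcal B_d$ be the set of symmetric matrices with zero diagonal and exactly one nonzero entry, equal to $\pm1$, in each row. These are the signed perfect matchings, and they satisfy $B^2=I$. Our models are
$$\Sigma=I+rB,\qquad \Omega=\frac{I-rB}{1-r^2},\qquad B\in\mathcal B_d,\quad r=\frac1{10}. \tag{2}$$
We measure accuracy by Stein's loss for the covariance estimate $\hat K^{-1}$ (James and Stein, 1961):
$$\mathcal L(\hat K)=\langle\hat K^{-1},\Omega\rangle-\log|\hat K^{-1}\Omega|-d .$$

**Theorem 2.1** (No cost exploits sparsity). *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Let $1\le n\le d^2/C_\alpha$, let $B$ be uniform on $\mathcal B_d$, and draw the sample from model (2). Then every positive DRO estimator satisfies*
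$$P\Big(\mathcal L(\hat K)\le\frac1{C_\alpha}\min\Big\{d,\frac{d^2}n\Big\}\Big)\le\alpha .$$

In particular, as $d\to\infty$, the normalized loss $\mathcal L/d$ can tend to zero in probability uniformly over (2) only if $n/d\to\infty$. The bound is attained by estimators that ignore sparsity.

**Proposition 2.2** (Sharpness). *For all $n$ and even $d$, some positive DRO estimator on $\mathbb R^d$ satisfies $E\mathcal L(\hat K)\le C\min\{d,d^2/n\}$ for every $B$, with $C$ absolute. For $n\ge4d$ one can take $\hat K=A_n^{-1}$.*

**Remark 2.3.** Costs with values in $\{0,\infty\}$ give adversarial training with arbitrary fixed perturbation sets containing the observation. Hence the sparse rates that Xie (2026) proves for the surrogate cannot hold for the exact adversarial problem.

**Remark 2.4.** The same proof works with $\mathcal L$ replaced by $\|\hat K^{-1}-\Sigma\|_F^2$ or by $d\|\hat K-\Omega\|^2$, because it uses the loss only through (B.3) below. It covers $\|\hat K-\Omega\|_F^2$, and Stein's loss with its arguments reversed, only for estimators whose eigenvalues are bounded below by a constant.

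## 3 Comparison with the graphical lasso

The graphical lasso $\hat K_\lambda$ minimizes $\langle K,A_n\rangle-\log|K|+\lambda\|\mathrm{vec}(K)\|_1$. By Theorem 2.1 of Cisneros-Velarde et al. (2019), it solves (1) with $\mathcal Y=\mathbb S_d$, cost $\|\mathrm{vec}(U-V)\|_\infty$ and radius $\lambda$.

Their criterion selects the $(1-\alpha)$-quantile $\lambda_\alpha$ of $\|\mathrm{vec}(A_n-\Sigma)\|_\infty$, which their RobSel algorithm estimates by the bootstrap. Signed permutations act transitively on $\mathcal B_d$, so under (2) this quantile does not depend on $B$. Bernstein's inequality and a union bound give
$$\lambda_\alpha\le C\sqrt{\log(d/\alpha)/n}\qquad\text{for } n\ge\log(d/\alpha). \tag{3}$$

**Proposition 3.1** (Accuracy of the graphical lasso). *For every $B$ and $n$, we have $\mathcal L(\hat K_{\lambda_\alpha})\le20\,d\lambda_\alpha^2$ with probability at least $1-\alpha$.*

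The resulting rate $d\log d/n$ is that of Rothman et al. (2008). We give a direct proof because we need it at this exact radius, and also for $n<d$. Together with Theorem 2.1, it shows that the graphical lasso beats every positive DRO estimator by a factor of order at least $\min\{n,d\}/\log d$ in the range of the theorem.

The lower bound also affects the reading of $1-\alpha$ as a confidence level. With that probability, the ball of radius $\lambda_\alpha$ contains a law on $\mathbb S_d$ with mean $\Sigma$. In high dimensions, all such laws charge matrices outside $\mathbb S_d^+$.

**Corollary 3.2** (Coverage by data distributions). *Fix $\alpha$, and let $d\to\infty$ with $n/\log d\to\infty$ and $n\log d/d^2\to0$. Under any of the models (2), the probability that the ball of radius $\lambda_\alpha$ contains a law on $\mathbb S_d^+$ with mean $\Sigma$ tends to zero.*

## 4 Outline of the argument

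At the optimum of (1), the adversary replaces $X_iX_i^\top$ by a matrix $S_i\succeq0$, and $\hat K^{-1}=\frac1n\sum_iS_i$. The price of this move does not involve the other observations. The same move is therefore available in every other data set that contains $X_i$, including data sets generated by other matchings. We call such a data set a *donor*. If the estimator is accurate on donors too, the move cannot be very profitable against their precision matrices $\Omega'$.

One observation $x$ says little about the matching. The conditional mean of $\Omega'$ given $x$ is close to $1$ in the direction of $x$, and exceeds $1+r^2/2$ in the orthogonal directions. Since $S_i\succeq0$, nearly all of its trace must then lie along $X_i$. For $n\ll d$ this is incompatible with $\hat K^{-1}\approx\Sigma$.

For larger $n$, the adversary could still try to cancel the sampling noise by rotating each $X_i$ slightly. The required direction is a Gaussian vector determined by the other observations. Given $x$, the vector $\Omega'x-x$ is also nearly Gaussian, once a little noise is added to it. We couple the donor so that the two vectors are aligned. Any rotation large enough to cancel the noise is then too profitable in the donor.

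## 5 Conclusion

For the Gaussian likelihood loss, and $n$ up to order $d^2$, transport of possible data cannot exploit even the simplest unknown sparsity pattern. The indefinite matrices in the ambiguity set of the graphical lasso are necessary for its accuracy. Our theorem does not address larger samples, costs learned from the same sample, or other losses such as nodewise regression. Nor does it apply when sparsity is imposed on $K$ directly.

## A One observation from a hidden matching

Let $\mu$ be the standard Gaussian measure in the relevant dimension. The symbols $E_0$ and $L^p$ refer to $\mu$. In this appendix, constants $C$ are absolute and $d=2m$ is sufficiently large.

**Lemma A.1.** *Let $B$ be uniform on $\mathcal B_d$, and let $x\sim N(0,I+rB)$ given $B$.*

*(a) Put $w=(B-rI)x/\sqrt{1-r^2}$ and $g_\kappa=\kappa w+\sqrt{1-\kappa^2}\,\zeta$, where $\zeta\sim\mu$ is independent. For $0\le\kappa\le1/10$, the density of $(x,g_\kappa)$ with respect to $\mu$ has squared $L^2$ norm at most $2$.*

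*(b) There is a function $V\ge0$ with $EV(x)\le Cd^{-1/2}$ such that, for every event $A$ on any extension of the probability space,*
$$\Big\|E[B\mid x,A]-\frac{r\,xx^\top}{d-1}\Big\|_F\le\frac r4+\sqrt{\frac{V(x)}{P(A\mid x)}} .$$

*(c) If $f$ maps $\mathcal B_d$ to the unit ball of a Euclidean space and $Ef(B)=0$, then $E\|E[f(B)\mid x]\|^2\le C/d$.*

**Proof of (a).** Given $B$, the pair $(x,g_\kappa)$ is centered Gaussian with covariance $I+\Theta\otimes B$, where
$$\Theta=\begin{pmatrix}r&\kappa\sqrt{1-r^2}\\ \kappa\sqrt{1-r^2}&-\kappa^2r\end{pmatrix},\qquad\|\Theta\|\le\frac15 .$$
The law of $x$ alone has the same form with $\Theta=r$.

In both cases the density is a product $L_B=\prod_{e\in B}(1+k_e)$ over signed edges. The function $k_e$ depends only on the coordinates at the two ends of $e$, and integrates to zero over either end. Its squared $L^2$ norm is $\chi^2:=|I-\Theta^2|^{-1}-1<1/2$.

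For a signed partial matching $N$, put $k_N=\prod_{e\in N}k_e$. Terms with different vertex sets are orthogonal. Let $\bar k_U$ be the average of $k_N$ over the signed perfect matchings of a set $U$. The mixture density is
$$Z=\sum_{\ell=0}^mq_{m,\ell}\sum_{|U|=2\ell}\bar k_U,\qquad q_{m,\ell}=\binom m\ell\Big/\binom{2m}{2\ell}. \tag{A.1}$$
We have $\|\bar k_U\|_{L^2}\le\chi^\ell$ and $\binom m\ell^2\le\binom{2m}{2\ell}$. So the $\ell$-th term has norm at most $\chi^\ell$, and $E_0Z^2\le(1-\chi^2)^{-1}\le2$. ∎

From now on $Z$ is the density of $x$ alone. With $H_a$ the orthonormal Hermite polynomials, Mehler's formula gives $k_e=v_e\pm o_e$ for an edge $e=\{j,k\}$ of sign $\pm$. Here $v_e=v(x_j,x_k)$ and $o_e=o(x_j,x_k)$, with
$$v(s,t)=\sum_{a\ge2\text{ even}}r^aH_a(s)H_a(t),\qquad o(s,t)=\sum_{a\text{ odd}}r^aH_a(s)H_a(t).$$
The explicit bivariate Gaussian density shows that $v,o\in L^8$, since $7r<1$. It also gives $0\le v(s,s)\le Ce^{rs^2}$.

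**Proof of (b).** Let $Z^e$ and $Z^{ef}$ be the mixture densities of the same model on the coordinates outside $e$ and outside $e\cup f$.

We compare $Z$ and $Z^e$ using (A.1). A fraction at most $4\ell/d$ of the sets $U$ of size $2\ell$ meet $e$. For the other sets,
$$\frac{q_{m-1,\ell}}{q_{m,\ell}}-1=\frac{2\ell}{d-2\ell-1}\le\frac{C\ell^2}d .$$
Hence $\|Z-Z^e\|_{L^2}^2\le\sum_\ell\chi^{2\ell}(4\ell/d+C\ell^4/d^2)\le C/d$.

These $L^2$ bounds also hold with $3r$ in place of $r$. The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps the densities for $3r$ to those for $r$. It is a contraction from $L^2$ to $L^4$ (Nelson, 1973). Therefore
$$\|Z\|_{L^4}\le C,\qquad\|Z-Z^e\|_{L^4}+\|Z^e-Z^{ef}\|_{L^4}\le Cd^{-1/2}. \tag{A.2}$$

Let $R$ be the symmetric matrix with zero diagonal and entries $R_e=o_e/(d-1)$. For unordered pairs $e,f$, put $\Gamma_{ef}=E[(B_e-R_e)(B_f-R_f)\mid x]$. Bayes' formula gives
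$$Z\,\Gamma_{ef}=1_{e=f}\frac{(1+v_e)Z^e}{d-1}+\frac{o_eo_f}{(d-1)^2}\Big(1_{e\cap f=\emptyset}\frac{d-1}{d-3}Z^{ef}-Z^e-Z^f+Z\Big).$$

The first term is a diagonal matrix. It has at most $d^2$ entries, each of $L^4$ norm at most $C/d$, because $v_e$ and $Z^e$ are independent under $\mu$. So its expected operator norm is at most $Cd^{-1/2}$.

For the second term we use Hölder's inequality and (A.2). The at most $d^4$ entries with disjoint $e,f$ have second moment at most $Cd^{-5}$. The other $O(d^3)$ entries have second moment at most $Cd^{-4}$. So its expected Frobenius norm is at most $Cd^{-1/2}$. Altogether,
$$E\|\Gamma\|=E_0\|Z\Gamma\|\le Cd^{-1/2}.$$
Cauchy–Schwarz, applied to each linear functional of $B-R$, gives
$$\|E[B\mid x,A]-R\|_F^2\le2\|\Gamma\|/P(A\mid x).$$

Finally, let
$$T=\Big\|R-\frac{r\,xx^\top}{d-1}\Big\|_F^2=\frac1{(d-1)^2}\Big(\sum_{j\ne k}(o(x_j,x_k)-rx_jx_k)^2+r^2\sum_jx_j^4\Big).$$
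Under $\mu$, its mean tends to $r^6/(1-r^4)<r^2/16$ and its variance is $O(1/d)$. By (a), $E|T-E_0T|\le Cd^{-1/2}$. Take $V=4\|\Gamma\|+2|T-E_0T|$. ∎

**Proof of (c).** We first show that
$$\operatorname{Var}_B\big(E_0[\varphi L_B]\big)\le C/d\qquad\text{whenever }\|\varphi\|_{L^2}=1. \tag{A.3}$$
Write $F(B)=E_0[\varphi L_B]=\sum_{N\subset B}a_N$, with $a_N=E_0[\varphi k_N]$. Let $\varphi_U$ be the Hoeffding components of $\varphi$. If $N$ has $\ell$ edges and vertex set $U$, then $|a_N|\le\chi^\ell\|\varphi_U\|_{L^2}$.

Generate $B$ by pairing consecutive entries of a uniform permutation and attaching independent signs. Let $B^*$ result from transposing two fixed positions, or from flipping one fixed sign. At most two edges change. So $F(B)-F(B^*)$ contains at most $4\frac\ell m\binom m\ell$ terms $\pm a_N$ with $\ell$ edges.

Each such term has a uniformly distributed vertex set, and hence second moment at most $\chi^{2\ell}/\binom{2m}{2\ell}$. Minkowski's inequality gives
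$$\big(E(F(B)-F(B^*))^2\big)^{1/2}\le\sum_\ell 4\ell\chi^\ell/m\le C/d.$$
The random transposition walk has spectral gap $2/d$ (Diaconis and Shahshahani, 1981). Together with the Efron–Stein inequality for the signs, this gives $\operatorname{Var}F\le Cd\cdot d^{-2}$, which is (A.3).

Let $Z_f$ be the average of $f(B)L_B$ over $B$. By duality, applied to each coordinate of $f$, (A.3) implies $E_0\|Z_f\|^2\le C/d$. Since $E[f\mid x]=Z_f/Z$,
$$E\|E[f\mid x]\|^2\le\mu(Z<1/2)+2E_0\|Z_f\|^2 .$$
It remains to show that $\mu(Z<1/2)\le C/d$.

Take independent standard normals $\xi_a$, and put
$$t_j=d^{-1/2}\sum_{a\ge2\text{ even}}r^{a/2}\xi_aH_a(x_j),\qquad Z^*=E_\xi\prod_{j=1}^d(1+t_j).$$
By Wick's formula, $Z^*$ is (A.1) with its $\ell$-th term multiplied by $\prod_{i\le\ell}(1-\frac{2i-1}d)$. This factor lies in $[1-\ell^2/d,1]$, so $\|Z-Z^*\|_{L^2}\le C/d$.

If all $|t_j|<1$, the average of $\prod(1+t_j)$ and $\prod(1-t_j)$ is at least $\prod(1-t_j^2)^{1/2}\ge(1-\sum t_j^2)_+$. Otherwise $(1-\sum t_j^2)_+=0$. The symmetry $\xi\mapsto-\xi$ therefore gives
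$$Z^*\ge1-\frac1d\sum_jv(x_j,x_j)-\Delta,\qquad \Delta=E_\xi\Big[\prod_j|1+t_j|\,;\ \max_j|t_j|\ge1\Big].$$
Under $\mu$ and the law of $\xi$,
$$E\prod_j(1+t_j)^2\le E\exp\Big(\sum_ar^a\xi_a^2\Big)\le C,\qquad P(\max_j|t_j|\ge1)\le d\,Et_1^6\le Cd^{-2}.$$
Thus $E_0\Delta\le C/d$. The average $\frac1d\sum_jv(x_j,x_j)$ has mean $1/99$ and variance $O(1/d)$. Markov's and Chebyshev's inequalities now give $\mu(Z<1/2)\le C/d$. ∎

## B Proofs for the paper

### B.1 Proof of Theorem 2.1

Constants now depend on $\alpha$ only. Put $\tau=\sqrt{d/n}$ and $\hat\Sigma=\hat K^{-1}$. We prove the following claim, for some constant $\epsilon_0\in(0,1)$.

*Let $d$ be large, $n\le d^2$ and $d^{-1/2}\le\epsilon\le1/2$. If $P(\mathcal L(\hat K)\le\epsilon^2d)\ge\alpha$, then $\epsilon\ge\epsilon_0\min\{1,\tau\}$.*

The theorem follows by taking $\epsilon=\frac12\epsilon_0\min\{1,\tau\}$. Indeed, for large $C_\alpha$, the condition $1\le n\le d^2/C_\alpha$ makes $d$ large and $\epsilon\ge d^{-1/2}$.

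**Step 1: Optimality conditions.** For $\gamma\ge0$ and $K\in\mathbb S_d$, let
$$\Phi_\gamma(x,K)=\sup_{y:\,c(y,x)<\infty}\{\langle K,W(y)\rangle-\gamma c(y,x)\}.$$
This function is convex in $K$ and nonincreasing in $\gamma$. It satisfies $\Phi_\gamma(x,K)\ge x^\top Kx$ and $\Phi_\gamma(x,0)=0$. Because $W(y)\succeq0$, it is nondecreasing in $K$ for the semidefinite order.

Integrating against couplings gives
$$h_\delta(K)\le\gamma\delta+\frac1n\sum_i\Phi_\gamma(X_i,K)\qquad\text{for all }\gamma\ge0,\ K\succ0.$$
The function $t\mapsto h_t(\hat K)$ is concave, nonnegative and nondecreasing. Let $\gamma$ be its right derivative at $\delta$, so that $h_t(\hat K)-\gamma t\le h_\delta(\hat K)-\gamma\delta$ for all $t\ge0$. Considering measures that move each $X_i$ to a single point shows that the displayed inequality is an equality at $\hat K$.

Hence $\hat K$ minimizes $\frac1n\sum_i\Phi_\gamma(X_i,K)-\log|K|$. All summands are finite on the open set $\{0\prec K\prec\hat K\}$, so subdifferentials add (Rockafellar, 1970, Theorem 23.8). With $\phi_i=\Phi_\gamma(X_i,\hat K)$, we obtain matrices $S_i$ such that
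$$\frac1n\sum_iS_i=\hat\Sigma,\qquad\Phi_\gamma(X_i,K)\ge\phi_i+\langle S_i,K-\hat K\rangle\quad\text{for all }K\in\mathbb S_d. \tag{B.1}$$
Taking $K=\hat K-yy^\top$ and $K=0$ gives
$$S_i\succeq0,\qquad X_i^\top\hat KX_i\le\phi_i\le\langle S_i,\hat K\rangle,\qquad\frac1n\sum_i\langle S_i,\hat K\rangle=d. \tag{B.2}$$

These objects are random variables on the completed probability space. The function $\Phi$ is universally measurable, and for $t>0$ the duality above expresses $h_t$ as an infimum over rational $\gamma$. By monotonicity, (B.1) need only be imposed at rational $K$, and we select its solution of least norm.

**Step 2: Conditioning on success.** Put $G=(\Omega^{1/2}A_n\Omega^{1/2}-I)/\tau$. By standard Gaussian concentration, with probability tending to one,
$$\|G\|\le C(1+\tau)\qquad\text{and}\qquad d/2\le\|X_i\|^2\le2(d-1)\quad\text{for all }i.$$
Let $\mathcal E$ be the intersection of this event with $\{\mathcal L\le\epsilon^2d\}$. Then $P(\mathcal E)\ge\alpha/2$. Write $\tilde P$ and $\tilde E$ for probability and expectation given $\mathcal E$, so that $\tilde P\le CP$.

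Let $\nu_j$ be the eigenvalues of $\Omega^{1/2}\hat\Sigma\Omega^{1/2}$. Since $\mathcal L=\sum_j(\nu_j-1-\log\nu_j)$, on $\mathcal E$ we have
$$\sum_j\min\{|\nu_j-1|,|\nu_j-1|^2\}\le C\epsilon^2d. \tag{B.3}$$
It follows that $\sum_j|\nu_j-1|\le C\epsilon d$, and so
$$|\langle\hat\Sigma-\Sigma,A\rangle|\le C\epsilon d\,\|A\|\qquad\text{for all }A\in\mathbb S_d. \tag{B.4}$$
Let $D=\Omega^{1/2}(I-\Sigma^{1/2}\hat K\Sigma^{1/2})_+\Omega^{1/2}$, where the subscript denotes the positive part. On $\mathcal E$,
$$0\preceq\Omega-D\preceq\hat K,\qquad0\preceq D\preceq2I,\qquad\|D\|_F^2\le C\epsilon^2d. \tag{B.5}$$

Adjoin an independent uniform index $\iota$, and write $x=X_\iota$, $S=S_\iota$, $\phi=\phi_\iota$ and $\hat x=x/\|x\|$. If $Y$ does not involve $\iota$ and takes values in a Euclidean unit ball, then
$$E\|E[Y\mid x]-EY\|^2\le C/\min\{n,d\}. \tag{B.6}$$
To see this, apply Lemma A.1(c) to $\frac12(E[Y\mid B]-EY)$. For the remainder $Y_1=Y-E[Y\mid B]$, the variables $E[Y_1\mid B,X_i]$ are mutually orthogonal projections of $Y_1$. Bessel's inequality and Jensen's inequality give $E\|E[Y_1\mid x]\|^2\le1/n$.

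**Step 3: Donors.** Adjoin an independent uniform variable $\upsilon$, and order the pairs $(\gamma,\upsilon)$ lexicographically. Let $U$ be the conditional distribution function of this pair given $x$ under $\tilde P$, evaluated at the pair itself. Under $\tilde P$, the variable $U$ is uniform and independent of $x$.

Put $\eta=r^2/8$, and define $J\in\{0,1,\dots\}$ by
$$(1-\eta)^{J+1}<U\le(1-\eta)^J.$$
Then $J$ is geometric and independent of $x$.

A *donor* is a second outcome, marked by primes and coupled with the first, such that $x'=x$ and its conditional law given $(x,J=j)$ is $\tilde P(\cdot\mid x,J=j+1)$. We keep the notation $\tilde P$ for the coupling. The donor has marginal law $\tilde P(\cdot\mid J\ge1)$, so
$$\tilde E\xi'\le\tilde E\xi/(1-\eta)\qquad\text{for every }\xi\ge0. \tag{B.7}$$

Since $U'<U$, we have $\gamma'\le\gamma$. Put $K'=\Omega'-D'$, so that $0\preceq K'\preceq\hat K'$. The two monotonicity properties of $\Phi$ give $\Phi_\gamma(x,K')\le\phi'$. By (B.1), every donor therefore satisfies
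$$\langle S,K'\rangle\le\langle S,\hat K\rangle-\phi+\phi'. \tag{B.8}$$

Let $p(x)=P(\mathcal E\mid x)$. The donor is drawn from an event whose $P$-probability given $x$ is
$$\pi=p(x)\,\eta(1-\eta)^{J+1}\ge\eta\,p(x)U/2 .$$
Thus, for every function $\psi\ge0$,
$$\tilde P(\pi\le\psi(x))\le C\tilde E[\psi(x)/p(x)]\le C\,E\psi(x). \tag{B.9}$$

**Step 4: The average donor.** Put $\bar K=\tilde E[K'\mid x,J]\succeq0$, and let
$$M_0=E[D^21_{\mathcal E}],\qquad M(x)=E[D^21_{\mathcal E}\mid x]-M_0.$$
By (B.5) and (B.6),
$$\operatorname{tr}M_0\le C\epsilon^2d,\qquad E\|M(x)\|_F^2\le C\epsilon^2d/\min\{n,d\}. \tag{B.10}$$
We construct a deterministic subspace $\mathcal V_0$ and a subspace $\mathcal V_1=\mathcal V_1(x,J)$ with
$$\dim\mathcal V_0\le C\epsilon d,\qquad\dim\mathcal V_1\le C\Big(\frac{V(x)}\pi+\frac{\|M(x)\|_F^2}{\pi^2}\Big), \tag{B.11}$$
such that the orthogonal projection $Q$ onto $\mathcal V_0+\mathcal V_1$ satisfies
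$$\bar K\succeq(1+r^2/2)I-\hat x\hat x^\top-5Q\qquad\text{on }\{\pi>\epsilon\}. \tag{B.12}$$

The matrix $\tilde E[B'\mid x,J]-\frac r{d-1}xx^\top$ is at most $I$. By Lemma A.1(b), it is a sum $T_1+T_2$ of two nonnegative multiples of itself, with $\|T_1\|_F\le r/4$ and $\|T_2\|_F^2\le V(x)/\pi$.

Define $\theta$ by $2\sqrt{2\theta}=r^2/8$. Let $\mathcal V_0$ be spanned by the eigenvectors of $M_0$ with eigenvalue above $\theta\epsilon$. Let $\mathcal V_1$ be spanned by those of $T_2$ with eigenvalue above $r/8$ and those of $M(x)$ with eigenvalue above $\theta\pi$. Then (B.11) holds.

We have $\tilde E[B'\mid x,J]\preceq2r\,\hat x\hat x^\top+\frac{3r}8I+Q$, and hence
$$\tilde E[\Omega'\mid x,J]\succeq(1+5r^2/8)I-\hat x\hat x^\top-Q .$$
Next, $\tilde E[D'^2\mid x,J]\preceq(M_0+M(x))/\pi$. Let $\bar D=\tilde E[D'\mid x,J]$. If $\pi>\epsilon$, Jensen's inequality gives $y^\top\bar Dy\le\sqrt{2\theta}$ for unit vectors $y$ with $Qy=0$. Since $0\preceq\bar D\preceq2I$,
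$$\bar D\preceq2Q\bar DQ+2(I-Q)\bar D(I-Q)\preceq4Q+(r^2/8)I.$$
Subtracting proves (B.12).

The *independent donor* is the one that is conditionally independent of the first outcome given $(x,J)$. For this donor, $K'$ may be replaced by $\bar K$ in expected inner products with functions of the first outcome.

**Step 5: Small samples.** Suppose $n\le d$. By (B.2), (B.7) and (B.8),
$$\tilde E\langle S,\bar K\rangle\le d+\frac\eta{1-\eta}\tilde E\phi\le(1+r^2/7)d. \tag{B.13}$$
Let $\pi_i$, $Q_i$ and $\bar K_i$ be the values of $\pi$, $Q$ and $\bar K$ when $\iota=i$. A single $S_i$ might carry most of $\hat\Sigma$, so we need (B.12) for all $i$ at once. We claim that there is a constant $s>0$ such that $\mathcal G=\{\min_i\pi_i>s\}$ has $\tilde P(\mathcal G)\ge1-r^2/10$.

Let $\mathcal F\subset\mathcal E$ be the event that $(\gamma,\upsilon)$ lies in an initial segment of $\tilde P$-probability $r^2/20$. Let $A=\{x:P(\mathcal F\mid x)\le P(\mathcal F)/2\}$. By (B.6) and Chebyshev's inequality, $P(x\in A)\le C/n$.

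On $\mathcal E\setminus\mathcal F$ we have $p(x)U\ge P(\mathcal F\mid x)$. So, for $s\le\eta P(\mathcal F)/4$, the inequality $\pi\le s$ forces $x\in A$ there. A union bound and (B.9) give
$$\tilde P(\mathcal G^c\setminus\mathcal F)\le n\tilde P(\pi\le s1_A(x))\le Cs.$$
This proves the claim for a small constant $s$.

Suppose $\epsilon<s$. Let $Q_*$ project onto the span of all $X_i$ and the ranges of all $Q_i$. By (B.10) and (B.11),
$$\tilde E[1_{\mathcal G}\operatorname{rank}Q_*]\le C(n+\epsilon d).$$
On $\mathcal G$, every $\bar K_i$ dominates $(1+r^2/2)I-6Q_*$. Since $S_i\succeq0$ and $\operatorname{tr}\Sigma=d$, (B.4) yields
$$\tilde E\langle S,\bar K\rangle\ge\tilde E\big[1_{\mathcal G}\langle\hat\Sigma,(1+r^2/2)I-6Q_*\rangle\big]\ge(1+r^2/3)d-C(n+\epsilon d).$$
Comparison with (B.13) gives $n+\epsilon d\ge2c_0d$ for a constant $c_0\in(0,1)$. Hence $\epsilon\ge\min\{s,c_0\}$ whenever $n\le c_0d$.

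**Step 6: Large samples, preliminaries.** From now on $n>c_0d$. Then $\tau\le C$, and $\|G\|+\|A_n\|\le C$ on $\mathcal E$. Averaging over $\iota$ and using (B.4) and (B.5) gives
$$\tilde E\|Dx\|^2\le C\epsilon^2d,\qquad\tilde E\,x^\top Dx+\tilde E\langle S,D\rangle\le C\epsilon d .$$
Under $P$, the variable $x^\top\Omega x$ is $\chi^2_d$. So $\tilde E|x^\top\Omega x-d|\le C\sqrt d\le C\epsilon d$.

Now $x^\top(\Omega-D)x\le\phi\le\langle S,\hat K\rangle$, and the last variable has $\tilde P$-mean $d$. Therefore
$$\tilde E|\phi-d|+\tilde E|\langle S,\hat K\rangle-d|\le C\epsilon d. \tag{B.14}$$
Since $\operatorname{tr}S\le2\langle S,\hat K+D\rangle$, it follows that $\tilde E(\operatorname{tr}S-2d)_+\le C\epsilon d$.

Call a random variable $\xi$ *negligible* if $0\le\xi\le C$ and $\tilde E\xi\le C\epsilon$. We have shown that
$$\tilde E[\xi\operatorname{tr}S]\le C\epsilon d\qquad\text{for negligible }\xi. \tag{B.15}$$

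Put $\Pi=I-\hat x\hat x^\top$, and define
$$a=\hat x^\top S\hat x,\qquad S^\perp=\Pi S\Pi,\qquad b=\operatorname{tr}S^\perp,\qquad u=a\hat x+2\Pi S\hat x.$$
Since $S\succeq0$, we have $\|\Pi S\hat x\|^2\le ab$ and $\|u\|\le2\operatorname{tr}S$. By (B.4), $\tilde E(a+b)\ge d-C\epsilon d$. For symmetric $A$,
$$\langle S,A\rangle=u^\top A\hat x+\langle S^\perp,A\rangle. \tag{B.16}$$

For every donor, (B.7), (B.8) and (B.14) give $\tilde E\langle S,K'\rangle\le d+C\epsilon d$. With $\beta=r/\sqrt{1-r^2}$ and $w$ as in Lemma A.1,
$$K'\hat x=\hat x-\beta w'/\|x\|-D'\hat x,$$
and $\|D'\hat x\|$ is negligible. Applying (B.16) to $K'$, we find that every donor satisfies
$$\tilde E\langle S^\perp,K'\rangle-\beta\,\tilde E\frac{u^\top w'}{\|x\|}\le\tilde Eb+C\epsilon d. \tag{B.17}$$

We also need an entropy bound. Suppose that the $P$-density of a pair $(x,g)$ has squared $L^2$ norm at most $2$. Let $\mathcal H_g(x,j)$ be the relative entropy, with respect to $\mu$, of the $\tilde P$-law of $g$ given $(x,J=j)$.

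By Jensen's inequality, the $\tilde P$-law of $(x,g)$ has relative entropy at most $\log(8/\alpha^2)$. By the chain rule, conditioning on $J$ adds at most the entropy of $J$, which is a constant. With (B.7), this gives
$$\tilde E\mathcal H_g(x,J)+\tilde E\mathcal H_g(x,J+1)\le C. \tag{B.18}$$
We combine this with Talagrand's (1996) inequality $W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)$ for the quadratic Wasserstein distance.

**Step 7: The matrix $S$ is nearly aligned with $x$.** Use the independent donor. Apply (B.18) to $g_{1/10}$, whose conditional mean is one tenth that of $w$. Talagrand's inequality gives
$$\tilde E\|\tilde E[w'\mid x,J]\|^2\le C.$$
Also $\|w'\|\le2\|x\|$, so $\|\tilde E[w'\mid x,J]\|/\|x\|$ is negligible. Hence (B.17) becomes
$$\tilde E\langle S^\perp,\bar K\rangle\le\tilde Eb+C\epsilon d .$$

By (B.11), $\mathcal V_1\ne\{0\}$ implies $\pi\le C(V(x)+\|M(x)\|_F)$. By (B.9), (B.10) and Lemma A.1(b), the event $\{\pi>\epsilon,\ \mathcal V_1=\{0\}\}$ therefore fails with $\tilde P$-probability at most $C\epsilon$. On this event, with $Q_0$ the projection onto $\mathcal V_0$, (B.12) gives
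$$\langle S^\perp,\bar K\rangle\ge(1+r^2/2)b-5\langle S^\perp,Q_0\rangle.$$

Moreover,
$$\langle S^\perp,Q_0\rangle\le2\langle S,Q_0\rangle+2a\|Q_0\hat x\|^2.$$
The first term has mean at most $C\epsilon d$, by (B.4). The variable $\|Q_0\hat x\|^2$ is negligible, because $\tilde E\|Q_0x\|^2=\tilde E\langle Q_0,A_n\rangle\le C\epsilon d$. Using (B.15) for it and for the exceptional event, we get $(1+r^2/2)\tilde Eb\le\tilde Eb+C\epsilon d$. Thus
$$\tilde Eb\le C\epsilon d,\qquad\tilde Ea\ge d-C\epsilon d. \tag{B.19}$$

**Step 8: A donor aligned with the sampling noise.** Put $z_i=\Omega^{1/2}X_i$, and let
$$v=\frac1\tau\Big(\frac1n\sum_{i\ne\iota}z_iz_i^\top-I\Big)\hat x,\qquad\sigma^2=\frac1n\sum_{i\ne\iota}(z_i^\top\hat x)^2 .$$
Then $G\hat x=v+z_\iota z_\iota^\top\hat x/(n\tau)$, so $\|v\|\le C$ on $\mathcal E$.

Under $P$, the $z_i$ with $i\ne\iota$ are standard Gaussian and independent of $x$. Hence
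$$v=\frac{\sigma^2-1}\tau\hat x+\frac\sigma{\sqrt d}\,\Pi g,$$
where $g\sim\mu$ is independent of $(x,\sigma)$. The component of $g$ along $\hat x$ is an auxiliary normal variable. We have $E|\sigma^2-1|\le Cn^{-1/2}$ and $E\big|\|x\|-\sqrt d\big|\le C$, so
$$\tilde E\big\|v-g/\|x\|\big\|\le Cd^{-1/2}. \tag{B.20}$$

Let $\kappa=1/20$. Both $g$ and $g_\kappa$ satisfy (B.18). Given $(x,J=j)$, take a $W_2$-optimal coupling of the conditional law of $g$ with the law of $g_\kappa$ given $(x,J=j+1)$. Draw $g_\kappa'$ from this coupling given $g$. Then draw the rest of the donor from its conditional law given $(x,J',g'_\kappa)$, using fresh randomness. By Talagrand's inequality and the triangle inequality,
$$\tilde E\|g-g_\kappa'\|^2\le C. \tag{B.21}$$

Put $\hat w=\tilde E[w'\mid x,J,g_\kappa']$. By construction, $w'$ may be replaced by $\hat w$ in (B.17). We claim that
$$\tilde E\|\hat w-\kappa g_\kappa'\|^2\le C. \tag{B.22}$$

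Fix $(x,J=j)$, and let $\nu_t$ be the law of $g_{e^{-t}/10}$ given $(x,J=j+1)$. This is an Ornstein–Uhlenbeck flow. Along such a flow, the relative Fisher information $\mathcal I(\nu_t)=\int\|\nabla\log(d\nu_t/d\mu)\|^2d\nu_t$ is nonincreasing and equals $-\frac d{dt}\mathrm{KL}(\nu_t\|\mu)$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). Therefore
$$\mathcal I(\nu_{\log2})\le\mathrm{KL}(\nu_0\|\mu)/\log2.$$
Differentiating the Gaussian convolution gives
$$\nabla\log\frac{d\nu_{\log2}}{d\mu}(g_\kappa')=\frac\kappa{1-\kappa^2}(\hat w-\kappa g_\kappa').$$
Now (B.22) follows from (B.18) for $g_{1/10}$.

By (B.20)–(B.22), the bounded variable $\big\|\hat w/\|x\|-\kappa v\big\|$ is negligible. We insert this in (B.17), and use $\langle S^\perp,K'\rangle\ge0$ and (B.19). The result is
$$\tilde E\,u^\top v\ge-C\epsilon d. \tag{B.23}$$

**Step 9: The noise is not cancelled.** A Gaussian moment computation gives $E\langle\Sigma,G\rangle^2=2\|\Sigma\|_F^2/d\le C$. By (B.4),
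$$\tilde E\langle S,G\rangle=\tilde E\langle\hat\Sigma,G\rangle\le C\epsilon d.$$
On the other hand, (B.16) gives
$$\langle S,G\rangle=u^\top v+\langle S^\perp,G\rangle+\frac{\|x\|^2}{n\tau}\,(\hat x^\top\Omega^{1/2}\hat x)\,(u^\top\Omega^{1/2}\hat x).$$
The first two terms have mean at least $-C\epsilon d$, by (B.23) and (B.19).

The eigenvalues of $\Omega^{1/2}$ lie in $[0.9,1.1]$, so
$$u^\top\Omega^{1/2}\hat x\ge0.9a-3\sqrt{ab}\ge a/2-6b.$$
Also $\|x\|^2/(n\tau)\in[\tau/2,2\tau]$. Hence the third term is at least $\tau a/5-Cb$. With (B.19), we conclude that $\tau d\le C\epsilon d$. This proves the claim and the theorem. ∎

### B.2 Proof of Proposition 2.2

For $n\ge4d$, take $c=\infty$ off the diagonal, so that $\hat K=A_n^{-1}$. Bartlett's decomposition and Jensen's inequality give
$$E\mathcal L=\sum_{j=0}^{d-1}E\log\frac n{\chi^2_{n-j}}\le d\log\frac n{n-d-1}\le\frac{Cd^2}n .$$

For the remaining case we use a general fact. Suppose that $h_\delta$ is finite on $\mathbb S_d^{++}$ and dominates a positive multiple of the trace. Then (1) has a unique minimizer, and $\hat K^{-1}$ is a subgradient of $h_\delta$ there. Since $h_\delta$ is convex and positively homogeneous,
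$$h_\delta(\hat K)=d,\qquad\langle\hat K^{-1},\Omega\rangle\le h_\delta(\Omega). \tag{B.24}$$

For $n<4d$, take $c(y,x)=\|y-x\|^2$ and $\delta=d$. Adding standard Gaussian noise is feasible, and
$$\operatorname{tr}K\le h_\delta(K)\le2\|K\|(\operatorname{tr}A_n+d).$$
By (B.24), $\operatorname{tr}\hat K\le d$, so $|\hat K|\le1$. Also $|\Sigma|\le1$. Thus $\mathcal L\le h_\delta(\Omega)$, which has mean at most $5d$. ∎

### B.3 Proof of Proposition 3.1

Suppose $\|\mathrm{vec}(A_n-\Sigma)\|_\infty\le\lambda$. Write $K=\hat K_\lambda$ and $\Delta=K^{-1}-\Sigma$. The optimality condition $K^{-1}-A_n\in\lambda\,\partial\|\mathrm{vec}(K)\|_1$ gives
$$|\Delta_{jk}|\le2\lambda,\qquad\Delta_{jk}K_{jk}\ge0\qquad\text{for all }j,k.$$
In particular, $\langle\Sigma,K\rangle\le d$.

Let $\Delta_0$ be the restriction of $\Delta$ to the support of $\Omega$. It has at most two nonzero entries per row, so $\|\Delta_0\|\le4\lambda$.

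The form $[A,A']=\operatorname{tr}(A\Omega A'K)$ is an inner product on $\mathbb S_d$. Since $\Omega-K=\Omega\Delta K$, the sign condition gives
$$[\Delta,\Delta]=\langle\Delta,\Omega-K\rangle\le\langle\Delta_0,\Omega-K\rangle=[\Delta_0,\Delta].$$
If $\nu_j$ are the eigenvalues of $K^{-1}\Omega$, then $[\Delta,\Delta]=\sum_j(\nu_j+\nu_j^{-1}-2)\ge\mathcal L(K)$. By Cauchy–Schwarz,
$$\mathcal L(K)\le[\Delta_0,\Delta_0]\le\|\Omega\|^2\|\Delta_0\|^2\langle\Sigma,K\rangle\le20\lambda^2d. \qquad∎$$

### B.4 Proof of Corollary 3.2

By symmetry the probability does not depend on $B$, so we may take $B$ uniform. Restrict the cost $\|\mathrm{vec}(U-V)\|_\infty$ to $\mathbb S_d^+$, and take $\delta=\lambda_\alpha$. For $K\succ0$,
$$\lambda_\alpha\operatorname{tr}K\le h_\delta(K)\le\langle K,A_n\rangle+\lambda_\alpha\|\mathrm{vec}(K)\|_1,$$
where the lower bound comes from translation by $\lambda_\alpha I$. So (1) defines a positive DRO estimator $\hat K$ that satisfies (B.24).

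Suppose the ball contains a law on $\mathbb S_d^+$ with mean $\Sigma$. Then $\|\mathrm{vec}(A_n-\Sigma)\|_\infty\le\lambda_\alpha$. Also $\langle\hat K,\Sigma\rangle\le h_\delta(\hat K)=d$, which implies $|\hat K\Sigma|\le1$. Therefore
$$\mathcal L(\hat K)\le h_\delta(\Omega)-d\le2\lambda_\alpha\|\mathrm{vec}(\Omega)\|_1\le3\lambda_\alpha d .$$
By (3) and the assumptions on $n$, the right side is $o(\min\{d,d^2/n\})$. By Theorem 2.1, the probability of this event tends to zero. ∎
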